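# The Cost of Learning Curvature from Independent Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what curvature information is worth when every gradient is an independent unbiased sample of variance at most $\sigma^2$. The cost of a method is the expected sum of $\|\nabla f\|^2$ over the $N$ points at which it samples. Consider strongly convex quadratics in dimension $d$, with condition number at most $\kappa$ and initial gradient norm at most $\sigma$, and let $N\ge\max\{2,\kappa^{10}\}$. We prove that the minimax cost over all randomized algorithms is
$$\sigma^2\big(\log N+\min\{\sqrt\kappa\log N,\ d\log 2\kappa\}\big)$$
up to a factor $O(\log 2d)$, and up to absolute constants if $d\ge\sqrt\kappa\log N$ or $\kappa\ge d^5$. A least-squares secant method attains the second branch. It also has cost at most $(1+o(1))\sigma^2\log N$ in fixed dimension on nonconvex functions that are bounded below, have Lipschitz gradient and Hessian, and are uniformly nondegenerate wherever the gradient is small. The constant $1$ is optimal.

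**Keywords:** stochastic approximation; quasi-Newton method; nonconvex stochastic optimization; independent mini-batches; minimax lower bounds

## 1. Introduction

Training a model in machine learning usually means solving
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[T(x,\tau)] \tag{1}$$
from sampled gradients. Stochastic gradient descent (SGD) goes back to Robbins and Monro [1]. Stochastic quasi-Newton methods multiply its direction by the inverse of a matrix fitted to the pairs
$$s_k=x_k-x_{k-1},\qquad y_k=g_k-g_{k-1}. \tag{2}$$
Most of these methods compute each pair from a single batch [2–5].

In [6], Liu, Li and Zhang took the two gradients in (2) from different batches. They stated a bound on the average of $\mathbb E\|\nabla f(x_k)\|^2$ for a limited memory BFGS method on nonconvex problems. Different batches are unavoidable when an experiment cannot be replayed, and this setting is also treated in [7,8]. The noise in $y_k$ then does not shrink with $s_k$, so the inequality $\|y_k\|\le L\|s_k\|$ used in [6] is not available. Long steps restore the signal, but they visit points with large gradients. The criterion of [6] charges for such visits. Counted over all sampling points $X_1,\dots,X_N$, it is
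$$R_N=\sum_{t=1}^N\mathbb E\|\nabla f(X_t)\|^2. \tag{3}$$

It is not obvious that curvature helps in the presence of noise. SGD is already optimal for general smooth nonconvex problems in high dimension [9]. Near a nondegenerate minimizer, averaging gives an efficient final estimate without any curvature [10], although the sampled points are much worse than their average.

The closest results on (3) are those of Lai and Robbins [11,12]. In dimension one, they estimated the slope by least squares and obtained a cumulative cost almost surely asymptotic to $\sigma^2\log N$. In [13], Wei gave a multivariate adaptive procedure based on finite differences, aimed at the final estimate. Noise amplification for particular momentum methods was computed in [14]. Two questions remain:

- How small can (3) be made, by any algorithm, when the dimension is large?
- Can curvature learned from independent samples do better, and what does the learning cost?

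For quadratics satisfying the conditions in the abstract, the first answer is $\Theta(\sigma^2\sqrt\kappa\log N)$, even under additive Gaussian noise. The condition number therefore multiplies the leading statistical term. A secant method replaces this factor by a one-time cost $O(\sigma^2d\log2\kappa)$. Every algorithm pays at least a constant times $\sigma^2\min\{d,\sqrt\kappa\log N\}$, and a constant times $\sigma^2d\log\kappa$ if $\kappa\ge d^5$. The secant method also extends the Lai–Robbins constant, in expectation, to multivariate nonconvex functions satisfying Assumption 3 below.

Several tools are borrowed. The least-squares identity and log-determinant estimates come from stochastic regression and adaptive control [15,16]. Algorithm 3 is Nesterov's method [17] with growing batches, as in [18]. Bounding information by gradient size follows [19]. We also use the Wishart conditioning argument of [20], Gaussian symmetric instances as in [21], an erasure oracle as in [9], and a subspace rule resembling online PCA [22]. To our knowledge, Theorems 1 and 2, parts (b)–(d) of Theorem 4, and Theorem 5 are new.

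Section 2 gives the algorithms, and Section 3 bounds their cost. Section 4 proves the lower bounds and the minimax theorem. Section 5 concludes.

## 2. Setting and Algorithms

An algorithm chooses $X_1,\dots,X_N$ adaptively and receives one stochastic gradient at each. It may be randomized, and it knows $N\ge2$ and the parameters of the problem class. A batch of size $z$ counts as $z$ calls. The letters $c,C$ denote positive absolute constants, and $\kappa=L/\mu$.

### 2.1. The Least-Squares Secant Algorithm

We keep an affine model $\nabla f(x_0+s)\approx Bs+\hat g$ and write $\Theta=[B\ \ \hat g]\in\mathbb R^{d\times(d+1)}$. This matrix always has a nonzero kernel, so no test of definiteness is needed.

**Algorithm 1: Least-squares secant method.**

**Input:** $x_0$, $L$, $\sigma$, $\eta\in(0,1/10]$, and a radius $r\in(0,\infty]$.

Set $\Theta_0=[LI\ \ 0]$ and $S_0=\operatorname{diag}(\sigma^2L^{-2}I_d,\ 4/\eta)$. For $k=1,2,\dots$:

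1. By a fixed measurable rule, choose a nonzero vector in $\ker\Theta_{k-1}$ with nonnegative last coordinate. Let $\phi_k=(s_k,\omega_k)$ be its largest positive multiple satisfying
$$\omega_k\le1,\qquad \ell_k:=\phi_k^TS_{k-1}^{-1}\phi_k\le\eta,\qquad \|s_k\|\le r.$$
2. Sample $g_k$ at $x_0+s_k$. If $\omega_k=1$, set $y_k=g_k$. Otherwise sample $g_k'$ at $x_0$ and set $y_k=g_k-(1-\omega_k)g_k'$.
3. Set $S_k=S_{k-1}+\phi_k\phi_k^T$ and $\Theta_k=\Theta_{k-1}+y_k\phi_k^TS_k^{-1}$.

When $\omega_k=1$, the sampled point is a root of the model, that is, a full quasi-Newton step. When $\omega_k=0$, the pair $(s_k,y_k)$ is a secant pair from independent samples. The method stores $O(d^2)$ numbers.

### 2.2. Extension to Nonconvex Problems

The parameters $\rho,\gamma,\mu$ below are those of Assumption 3.

**Algorithm 2: Globalized secant method.**

Choose a batch size $z$ with $\sigma_z:=\sigma/\sqrt z\le\min\{2\gamma,\eta^2\mu^2/(2\rho)\}$. Set $r=2\sigma_z/(\eta\mu)$.

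1. Run $N_0$ steps of SGD from $0$ and let $x_0$ be a uniformly chosen iterate. Take $N_0$ large enough that $\mathbb E\|\nabla f(x_0)\|^2\le\eta\sigma_z^2/16$.
2. At $x_0$, form $\lceil16\log N\rceil$ averages of $256z$ samples each. Unless more than half have norm at most $3\sigma_z/8$, return to Step 1.
3. Run Algorithm 1 from $x_0$ with batches of size $z$ and noise parameter $\sigma_z$.

### 2.3. A Method without Curvature Estimates

**Algorithm 3: Accelerated method with growing batches.**

Set $\theta=(2\kappa)^{-1/2}$ and $v_0=x_0$. For $k=0,1,\dots$, let $g_k$ be the average of $z_k=\lceil(1-\theta)^{-k-1}\rceil$ samples at $u_k=(x_k+\theta v_k)/(1+\theta)$, and set
$$x_{k+1}=u_k-g_k/L,\qquad v_{k+1}=(1-\theta)v_k+\theta u_k-(\theta/\mu)g_k.$$

All three algorithms stop after $N$ calls.

## 3. Global Convergence Analysis

### 3.1. Basic Assumptions

The first assumption holds throughout the paper.

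**Assumption 1.** Given the past, a call at $x$ returns a vector $g$ whose law depends only on $x$, with $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$, where $\sigma>0$.

**Assumption 2.** We have $r\ge2\sigma/(\eta\mu)$. There are a point $x^*$ and a matrix $A$ with singular values in $[\mu,L]$ such that $\|A(x_0-x^*)\|\le\sigma$ and
$$\|\nabla f(x)-A(x-x^*)\|\le\eta\|A(x-x^*)\|\quad\text{whenever }\|x-x_0\|\le r. \tag{4}$$

For quadratics, (4) holds with $r=\infty$ and every $\eta$.

**Assumption 3.** The gradient is $L$-Lipschitz, the Hessian is $\rho$-Lipschitz, and $f(0)-\inf f\le\Delta$. Wherever $\|\nabla f(x)\|\le\gamma$, all singular values of $\nabla^2f(x)$ are at least $2\mu$. All these parameters are positive.

The last condition is the strongly Morse property studied for empirical risks in [23]. It allows saddle points and many local minima.

### 3.2. Key Lemmas

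Here Assumption 2 holds, and we divide $f$ by $\sigma$ so that $\sigma=1$. We analyze $N$ iterations of Algorithm 1, which contain its first $N$ calls. Since $S_k\preceq(1+\eta)^kS_0$, all expectations below are finite. Put
$$b_0=A(x_0-x^*),\quad \Theta^*=[A\ \ b_0],\quad a_k=\|\Theta^*\phi_k\|,\quad \beta_k=\mathbf 1\{\omega_k<1\},$$
$$Z=\sum_{k\le N}a_k^2,\qquad D_0=4d\log(\kappa/\eta).$$

**Lemma 1.** *On every sample path,*
$$\sum_{k\le N}\log(1+\ell_k)\le\log N+D_0+\eta^3Z,\qquad \sum_{k\le N}\beta_k\le 2D_0/\eta+3\eta^2Z.$$

**Proof.** Let $h_k=4/\eta+\sum_{j\le k}\omega_j^2$ be the last diagonal entry of $S_k$. Let $U$ be the linear map $(s,\omega)\mapsto(As+\omega b_0,\omega)$. Then $\det(US_0U^T)\ge\kappa^{-2d}h_0$. The leading $d\times d$ block of $US_NU^T$ has trace at most $d+4/\eta+Z$, and the last diagonal entry is $h_N$. Fischer's determinant inequality and the arithmetic–geometric mean inequality give
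$$\sum_k\log(1+\ell_k)=\log\frac{\det S_N}{\det S_0}\le\log\frac{h_N}{h_0}+d\log\Big(\kappa^2\Big(1+\frac4\eta+\frac Zd\Big)\Big).$$
Since $\log y\le\eta^3y+3\log(1/\eta)$, the last term is at most $D_0+\eta^3Z$. Also $h_N/h_0\le1+\eta N/4\le N$. This proves the first claim, and it shows that
$$\sum_k\Big[\log(1+\ell_k)-\log\frac{h_k}{h_{k-1}}\Big]\le D_0+\eta^3Z.$$
Each bracket is nonnegative, because $\omega_k^2\le h_{k-1}\ell_k$ by Cauchy–Schwarz. If $\ell_k=\eta$, the bracket is at least $3\eta/4-\eta/4$. Hence at most $2D_0/\eta+2\eta^2Z$ iterations have $\ell_k=\eta$.

Any other iteration with $\beta_k=1$ has $\|s_k\|=r$, so $a_k\ge\mu r-1\ge1/\eta$. There are at most $\eta^2Z$ of these. $\square$

**Lemma 2.** $\mathbb EZ\le(1+C\eta)\log N+CD_0/\eta$.

**Proof.** The matrix $\Theta_k$ minimizes
$$\|(\Theta-\Theta_0)S_0^{1/2}\|_F^2+\sum_{j\le k}\|y_j-\Theta\phi_j\|^2.$$
Since $\Theta_{k-1}\phi_k=0$, the minimum increases by $\|y_k\|^2/(1+\ell_k)$ at step $k$. The value at $\Theta^*$ exceeds the minimum by $V_k=\|(\Theta^*-\Theta_k)S_k^{1/2}\|_F^2$. Therefore
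$$V_k-V_{k-1}=\|y_k-\Theta^*\phi_k\|^2-\frac{\|y_k\|^2}{1+\ell_k},\qquad V_0\le4d+4/\eta. \tag{5}$$
Write the conditional mean of $y_k$ as $\Theta^*\phi_k+\delta_k$. Its conditional variance is at most $1+\beta_k$. Since $\|As_k+b_0\|\le a_k+\beta_k$, condition (4) gives $\|\delta_k\|\le\eta(a_k+2\beta_k)$. Thus
$$\|\Theta^*\phi_k+\delta_k\|^2-(1+\eta)\|\delta_k\|^2\ge a_k^2-2a_k\|\delta_k\|-\eta\|\delta_k\|^2\ge(1-5\eta)a_k^2-\beta_k.$$
The variance contributes at most $(1+\beta_k)\ell_k/(1+\ell_k)\le\log(1+\ell_k)+\eta\beta_k$ to the conditional mean of (5). Summing and using $V_N\ge0$, we get
$$(1-5\eta)\mathbb EZ\le(1+\eta)\Big(V_0+\mathbb E\sum_k\log(1+\ell_k)\Big)+2\,\mathbb E\sum_k\beta_k.$$
By Lemma 1 and $\eta\le1/10$, this yields $(1-6\eta)\mathbb EZ\le(1+\eta)\log N+CD_0/\eta$. $\square$

### 3.3. Convergence Theorems

**Theorem 1.** *Under Assumption 2, Algorithm 1 satisfies*
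$$R_N\le(1+C\eta)\sigma^2\log N+C\sigma^2\eta^{-2}d\log(\kappa/\eta).$$

**Proof.** Let $\sigma=1$. By (4), the calls of iteration $k$ cost at most
$$(1+\eta)^2\big[(a_k+\beta_k)^2+\beta_k\big]\le(1+\eta)^3a_k^2+C\beta_k/\eta.$$
Sum over $k$ and apply Lemmas 1 and 2. $\square$

**Theorem 2.** *Under Assumption 3, Algorithm 2 satisfies*
$$R_N\le(1+C\eta)\sigma^2\log N+C\sigma^2\eta^{-2}d\log(\kappa/\eta)+C_0,$$
*where $C_0$ depends only on $L,\rho,\Delta,\gamma,\mu,\sigma,\eta$. For fixed $d$ and class parameters, letting $\eta\to0$ slowly with $N$ gives $R_N\le(1+o(1))\sigma^2\log N$.*

**Proof.** With a suitable constant step, SGD has average expected squared gradient $O(L\Delta/N_0+\sigma\sqrt{L\Delta/N_0})$ [24]. So $N_0$ and the cost bound for Step 1 do not depend on $N$ or $d$. The expected cost of Step 2 is at most $C\eta\sigma^2\log N$.

By Chebyshev's inequality, each average in Step 2 has error above $\sigma_z/8$ with probability at most $1/4$. By Hoeffding's inequality, a point with $\|\nabla f(x_0)\|\le\sigma_z/4$ is rejected with probability at most $N^{-2}$. Likewise, a point with $\|\nabla f(x_0)\|>\sigma_z/2$ is accepted with probability at most $N^{-2}$. A round therefore ends in acceptance with probability at least $(1-\eta)(1-N^{-2})\ge1/2$. The rounds are independent and identically distributed, so their total expected cost is at most twice that of one round.

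Step 3 samples within distance $r$ of $x_0$. Hence accepted points with $\|\nabla f(x_0)\|>\sigma_z/2$ contribute at most $2N^{-1}\mathbb E(\|\nabla f(x_0)\|+Lr)^2$, where the expectation refers to one round. This is absorbed in $C_0$.

Suppose now that $\|\nabla f(x_0)\|\le\sigma_z/2$, and note that $\rho r\le\eta\mu$. The map $x\mapsto x-\nabla^2f(x_0)^{-1}\nabla f(x)$ moves $x_0$ by at most $\sigma_z/(4\mu)$. It is $1/2$-Lipschitz on the ball of radius $\sigma_z/(2\mu)$ about $x_0$. This ball therefore contains a stationary point $x^*$, and $A=\nabla^2f(x^*)$ has singular values in $[\mu,L]$. For $\|x-x_0\|\le r$,
$$\|\nabla f(x)-A(x-x^*)\|\le\tfrac\rho2\|x-x^*\|^2\le\rho r\|x-x^*\|\le\eta\|A(x-x^*)\|.$$
In particular, $\|A(x_0-x^*)\|\le\sigma_z$. Thus Theorem 1 applies with $\sigma_z$. Multiplying its bound by the batch size $z$ finishes the proof. $\square$

**Theorem 3.** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\|\nabla f(x_0)\|\le\sigma$. Then Algorithm 3 satisfies $R_N\le C\sigma^2(\sqrt\kappa\log N+\kappa)$. If $f$ is quadratic, $R_N\le C\sigma^2\sqrt\kappa\log N$.*

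**Proof.** Let $x^*$ be the minimizer, $E_k=f(x_k)-f(x^*)+\frac\mu2\|v_k-x^*\|^2$, and $G_k=\nabla f(u_k)$. Write $\mathbb E_k$ for expectation given the past. Smoothness gives
$$\mathbb E_kf(x_{k+1})\le f(u_k)-\frac{\|G_k\|^2}{2L}+\frac{\sigma^2}{2Lz_k}.$$
Using $\theta(v_k-u_k)=u_k-x_k$ and $\theta^2/\mu=1/(2L)$, we also have
$$\begin{aligned}\tfrac\mu2\mathbb E_k\|v_{k+1}-x^*\|^2\le{}&(1-\theta)\tfrac\mu2\|v_k-x^*\|^2+\theta\tfrac\mu2\|u_k-x^*\|^2\\&+\langle G_k,(1-\theta)x_k+\theta x^*-u_k\rangle+\frac{\|G_k\|^2+\sigma^2/z_k}{4L}.\end{aligned}$$
Adding these and applying strong convexity gives
$$\mathbb E_kE_{k+1}\le(1-\theta)E_k-\frac{\|G_k\|^2}{4L}+\frac{3\sigma^2}{4Lz_k}. \tag{6}$$
The first $N$ calls occur within $K=\lceil\theta^{-1}\log N\rceil$ iterations. Multiply (6) by $(1-\theta)^{-k-1}\in[z_k/2,z_k]$ and sum:
$$\sum_{k<K}z_k\mathbb E\|G_k\|^2\le8LE_0+6K\sigma^2. \tag{7}$$
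Since $E_0\le\sigma^2/\mu$, the first claim follows.

For a quadratic, $G_k$ is the sum of the gradients of two runs. One starts at $x^*$ and is driven by the actual sampling errors. By (7), it costs at most $6K\sigma^2$.

The other starts at $x_0$ and has no noise, so it splits along the eigenvectors of the Hessian. In a coordinate with eigenvalue $\lambda$, we have $\lambda\theta^2\le\mu$ and hence $\lambda(u_k-x^*)^2\le4E_k$. By (6), $G_k^2\le4\lambda(1-\theta)^kE_0\le4(1-\theta)^kG_0^2$ in this coordinate. So the second run costs at most $CK\sigma^2$. $\square$

## 4. The Complexity of the Problem

Let $\mathcal Q$ be the class of functions $\frac12x^TAx-b^Tx$ on $\mathbb R^d$ with $(L/\kappa)I\preceq A\preceq LI$ and $\|b\|\le\sigma$. Let $R^*$ be the infimum over algorithms of the worst-case cost (3), over $\mathcal Q$ and over oracles satisfying Assumption 1. Let $R^*_G\le R^*$ be the same quantity for the additive noise $\mathcal N(0,\sigma^2I/d)$. By rescaling $x$, neither depends on $L$.

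**Theorem 4.** *Let $N\ge2$, and in (b)–(d) let $N\ge\kappa^{10}$.*

*(a) $R_G^*\ge c\sigma^2\log N$, and $R_G^*\ge(1-o(1))\sigma^2\log N$ as $N\to\infty$.*

*(b) If $d$ is large enough in terms of $\kappa$ and $N$, then $R_G^*\ge c\sigma^2\sqr\kappa\log N$.*

*(c) If $\kappa\ge d^5$, then $R_G^*\ge c\sigma^2d\log\kappa$.*

*(d) For every $d$, $R^*\ge c\sigma^2\min\{d,\sqrt\kappa\log N\}$.*

In the proofs, $\sigma=1$ and $R$ is the worst-case cost of a given algorithm. In (b)–(d), $b$ is a fixed known vector with $\|b\|^2=N^{-1/4}$.

### 4.1. Two Lemmas

**Lemma 3.** *Let the instance have prior $\Pi$, and let $\mathcal G$ be an event with $\Pi(\mathcal G)\ge1/2$ on which the instance lies in $\mathcal Q$. Let $P$ be the joint law of instance and transcript under $\Pi(\cdot\mid\mathcal G)$ with Gaussian noise. Let $Q$ be the joint law under $\Pi$ when the answers are pure noise. If $\mathbb E_Qe^\Phi\le1$, then $\mathbb E_P\Phi\le dR/2+\log2$.*

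**Proof.** The chain rule gives $\mathrm{KL}(P\|Q)\le\log2+\frac d2\sum_t\mathbb E_P\|\nabla f(X_t)\|^2$. Now apply the Donsker–Varadhan inequality. $\square$

Under $Q$ the queries are independent of the instance. We will combine this with the Gaussian integral
$$\mathbb E\exp\Big(-\frac\lambda2\sum_t(v_t-u_t^Tw)^2\Big)\le\det\Big(I+\lambda\tau^2\sum_tu_tu_t^T\Big)^{-1/2},\qquad w\sim\mathcal N(0,\tau^2I). \tag{8}$$

Next, let $A=Y^TY/n$, where $Y$ is a standard Gaussian $n\times p$ matrix, $n=p+\nu$ and $0\le\nu\le p$. Rudelson and Vershynin [25] proved that
$$\mathbb P\big(s_{\min}(Y)\le\epsilon(\sqrt n-\sqrt{p-1})\big)\le(C\epsilon)^{\nu+1}+e^{-cn}.$$
Also $\mathbb P(\|Y\|>3\sqrt n)\le e^{-n/2}$. Hence there is an absolute $C_1\ge1$ such that, for large $p$, with probability at least $0.99$,
$$\frac{9(\nu+1)^2}{C_1p^2}I\preceq A\preceq9I. \tag{9}$$

**Lemma 4.** *Let $p\ge20$. Suppose a randomized algorithm observes at most $p/4$ adaptively chosen exact products $Au$, and then chooses $x$. Put $s=\|Ax-b\|^2$.*

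*(i) For all $\epsilon>0$, $\mathbb P\big(\operatorname{cond}A\le\kappa,\ s\le\epsilon\|b\|^2\big)\le\epsilon\kappa e^{\nu+5}$.*

*(ii) Given the observations and $x$, if $s$ is not already determined, then $\mathbb E[s]\,\mathbb E[1/s]\le1+C/p$.*

**Proof.** Let $V$ be an orthonormal basis of the first $j$ query directions. Let $\Pi_j=I-AV(V^TAV)^{-1}V^T$, which is known to the algorithm, and let $W=\Pi_jA$. As in [20], conditionally on the observations, $nW$ is Wishart on $V^\perp$ with $n-j$ degrees of freedom.

Indeed, suppose this holds for $j$, and let $e\in V^\perp$ be the next unit direction. Bartlett's decomposition gives
$$We=\alpha e+\sqrt\alpha\,\zeta,\qquad \alpha\sim\chi^2_{n-j}/n,\quad \zeta\sim\mathcal N(0,I_m/n),\quad m=p-j-1.$$
Here $\zeta$ is orthogonal to $V$ and $e$. The variables $\alpha$, $\zeta$ and the next Wishart matrix are independent, which completes the induction.

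For $m\ge5$, $h\ge0$ and $\xi\sim\mathcal N(0,\tau^2I_m)$, we have
$$\mathbb E\,(h+\|v+\xi\|^2)^{-1}\le\big(h+\|v\|^2+(m-4)\tau^2\big)^{-1}. \tag{10}$$
To see this for $h=0$ and $\tau=1$, write the left side as $\mathbb E(m-2+2J)^{-1}$, with $J$ Poisson of mean $\|v\|^2/2$. Multiplied by $m-4+\|v\|^2$, it equals $\mathbb E\big[\frac{m-4}{m-2+2J}+\frac{2J}{m-4+2J}\big]\le1$. Scaling and Jensen's inequality give the general case.

(i) Let $r_j=\Pi_jb$, and split it as $r_ee+r_\perp$. Then $r_{j+1}=r_\perp-r_e\zeta/\sqrt\alpha$. By (10) and concavity in $\alpha$,
$$\mathbb E\big[\|r_{j+1}\|^{-2}\mid\text{past}\big]\le\Big(\|r_\perp\|^2+r_e^2\frac{m-4}{n-j}\Big)^{-1}\le\Big(1+\frac{2(\nu+5)}p\Big)\|r_j\|^{-2}.$$
Treat $x$ as one more query, and add arbitrary queries until $j=\lfloor p/4\rfloor+1$. Then $\mathbb E\|r_j\|^{-2}\le e^{\nu+5}\|b\|^{-2}$ and $r_j=\Pi_j(b-Ax)$. Since $A^{-1/2}\Pi_jA^{1/2}$ is an orthogonal projection, $\|r_j\|^2\le s\operatorname{cond}A$. Markov's inequality gives (i).

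(ii) If $s$ is not determined, then $x$ has a nonzero component in $V^\perp$, with direction $e$. After scaling,
$$s=h+(v_0+\alpha)^2+\|v+\sqrt\alpha\,\zeta\|^2$$
for known $h\ge0$, $v_0$ and $v$. Let $F(\alpha)=\mathbb E[s\mid\alpha]$, so that $F(\alpha)\ge\alpha m/n\ge\alpha/3$. By (10), $\mathbb E[1/s\mid\alpha]\le(1+C/p)/F(\alpha)$.

Differentiation gives $|(\log F)'|\le1/\alpha+4/\sqrt\alpha$. Hence, with an independent copy $\alpha'$,
$$\mathbb EF\;\mathbb EF^{-1}\le\mathbb E\cosh\big(|\log(\alpha/\alpha')|+8|\sqrt\alpha-\sqrt{\alpha'}|\big).$$
By the chi-square tail bounds, the argument of $\cosh$ exceeds $y$ with probability at most $Ce^{-cp\min\{y,y^2\}}$. So the right side is at most $1+C/p$ for large $p$. For bounded $p\ge20$ it suffices to use $\mathbb EF\,\mathbb EF^{-1}\le C$, which follows from $\alpha/3\le F(\alpha)$, $F(\alpha)\asymp h+\|v\|^2+(v_0+\alpha)^2+\alpha$, and the bounded moments of $\alpha$ and $1/\alpha$. $\square$

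### 4.2. Proof of Theorem 4

**Proof of (a).** Take $f=\frac12\|x-x^*\|^2$, with $x^*\sim\mathcal N(0,I/(2d))$ and $\mathcal G=\{\|x^*\|\le1\}$. By (8), Lemma 3 applies to
$$\Phi=\tfrac d2\Big[\log(1+\lambda N/2)-\lambda\sum_t\|X_t-x^*\|^2\Big].$$
It gives $(1+\lambda)R\ge\log(1+\lambda N/2)-2\log2$. Choose $\lambda=1/\log N$. For bounded $N$, note that the first call alone costs at least $1$ when $x^*=\pm e_1$ with a random sign. $\square$

**Proof of (b).** By (a), assume $\kappa\ge64$. Set
$$q=1-4/\sqrt\kappa,\qquad \delta=q+q^{-1}-2\in[16/\kappa,\,1/2].$$
Let $A=(q+q^{-1})I+W$, where the symmetric matrix $W$ has density proportional to $\exp(-\frac d4\operatorname{tr}W^2)$. This is the Gaussian orthogonal ensemble (GOE).

We fix $\kappa,N$ and let $d\to\infty$. The symbol $o(1)$ denotes convergence to zero in probability, uniformly over algorithms. Since $\|W\|=2+o(1)$, the spectrum of $A$ lies in $[5/\kappa,5]$ with probability tending to one.

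*Step 1: the posterior.* Let $P_t=I+\sum_{j\le t}X_jX_j^T$ and $\Gamma_t=P_t^{-1}$. Call $t$ adds $2\|WX_t\|^2$ to the posterior precision form, in units where the prior form is $\operatorname{tr}W^2$. On the other hand,
$$\operatorname{tr}(WP_t)^2-\operatorname{tr}(WP_{t-1})^2=2X_t^TWP_{t-1}WX_t+(X_t^TWX_t)^2\ge2\|WX_t\|^2.$$
After each call we reveal a further linear measurement of $W$, with independent Gaussian noise, that supplies the difference. This can only help the algorithm. The posterior law is then that of
$$\hat W_t+\Gamma_t^{1/2}W'\Gamma_t^{1/2},\qquad W'\text{ a GOE matrix}.$$

Put $\chi_t=X_t^T\Gamma_{t-1}X_t$ and $w_t=\Gamma_{t-1}X_t/\sqrt{1+\chi_t}$. Then $\Gamma_t=\Gamma_{t-1}-w_tw_t^T$ and $\|w_t\|\le1$. For symmetric $B$, the variable $\operatorname{tr}B(\hat W_t-\hat W_{t-1})$ is conditionally centered Gaussian with variance
$$\tfrac2d\big[\operatorname{tr}(B\Gamma_{t-1})^2-\operatorname{tr}(B\Gamma_t)^2\big]=\tfrac2d\,w_t^TB(\Gamma_{t-1}+\Gamma_t)Bw_t.$$
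Hence we may write
$$\hat W_t=\hat W_{t-1}+w_t\zeta_t^T+\zeta_tw_t^T,\qquad \zeta_t\sim\mathcal N\Big(0,\frac{\Gamma_{t-1}+\Gamma_t}{2d}\Big)\text{ given the past and }X_t.$$

Let $\mathcal U_t=\operatorname{span}\{b,X_1,\dots,X_t,\zeta_1,\dots,\zeta_{t-1}\}$, which has dimension at most $2N$. It contains $w_t$ and the ranges of $\hat W_{t-1}$, $I-\Gamma_{t-1}$ and $I-\Gamma_t$. Moreover, $\|\zeta_t\|=1+o(1)$, and the projection of $\zeta_t$ on $\mathcal U_t$ is $o(1)$.

*Step 2: a potential that decays slowly.* For $a\in\{q,1\}$, define
$$J_t(a)=(a+a^{-1})I+\hat W_t-a\Gamma_t.$$
Then $J_0(a)=I/a$ and $J_{t-1}(a)\zeta_t=\zeta_t/a+o(1)$. Expanding the product shows that
$$J_t(a)=(I+aw_t\zeta_t^T)\,J_{t-1}(a)\,(I+a\zeta_tw_t^T)+o(1). \tag{11}$$
By induction, $J_t(1)\succeq-o(1)I$. Therefore
$$J_t(q)=J_t(1)+\delta I+(1-q)\Gamma_t\succeq(\delta-o(1))I.$$

Define $v_0=qb$ and $v_t=v_{t-1}-q(w_t^Tv_{t-1})\zeta_t$. Then $v_{t-1}\in\mathcal U_t$, and (11) gives $J_t(q)v_t=b+o(1)$ by induction. The potential $\Psi_t=v_t^T\Gamma_tv_t$ satisfies
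$$\Psi_t=\Psi_{t-1}-(1-q^2)(w_t^Tv_{t-1})^2+o(1).$$
By Cauchy–Schwarz, $(w_t^Tv_{t-1})^2\le\gamma_t\Psi_{t-1}$, where $\gamma_t=\chi_t/(1+\chi_t)$. Also $1-(1-q^2)\gamma_t\ge q^{2\gamma_t}$. With $\Lambda=\sum_{t\le N}\chi_t$, we conclude that
$$\Psi_t\ge q^{2+2\Lambda}\|b\|^2-o(1)\qquad(0\le t\le N). \tag{12}$$

*Step 3: the cost.* Let $\hat g_t=((q+q^{-1})I+\hat W_{t-1})X_t-b$ and $m_t=\|\hat g_t\|^2+\chi_t$. By Step 1, $\nabla f(X_t)-\hat g_t$ is $\sqrt{\chi_t}$ times a Gaussian vector of norm $1+o(1)$, whose component along $\hat g_t$ is $o(1)$. So $\|\nabla f(X_t)\|^2\ge m_t/2$ for all $t$, with probability tending to one. Next,
$$J_{t-1}(q)(X_t-v_{t-1})=\hat g_t-q\Gamma_{t-1}X_t+o(1).$$
This gives $\|X_t-v_{t-1}\|\le4\sqrt{m_t}/\delta+o(1)$. Hence
$$\sqrt{\Psi_{t-1}}\le\sqrt{\chi_t}+\|X_t-v_{t-1}\|\le5\sqrt{m_t}/\delta+o(1).$$
Together with (12),
$$\sum_tm_t\ge\max\Big\{\Lambda,\ \frac{\delta^2}{100}N^{3/4}q^{2\Lambda}-o(1)\Big\}.$$
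If $\Lambda\le\sqrt\kappa\log N/64$, then $q^{2\Lambda}\ge N^{-1/4}$, because $\log(1/q)\le8/\sqrt\kappa$. The second entry is then at least $2N^{1/2}/\kappa^2\ge2\sqrt\kappa N^{1/4}\ge\sqrt\kappa\log N$, up to $o(1)$.

In either case, with probability tending to one, the instance lies in $\mathcal Q$ and the cost is at least $\sqrt\kappa\log N/128$. $\square$

**Proof of (c).** By (a), assume that $d$ is large. Let $p=\lfloor d/2\rfloor$ and $K=\kappa/(29C_1p^2)\ge9$. For $x=(u,v)\in\mathbb R^p\times\mathbb R^p$, set
$$f(u,v)=\tfrac K2\|v-Mu\|^2+\tfrac12u^TAu-b^Tu.$$
If $d$ is odd, give the remaining coordinate curvature $K$ and minimizer $0$. Here $A$ is as in Lemma 4 with $\nu=0$, and $M$ is independent of $A$ with independent $\mathcal N(0,1/p)$ entries.

Let $\mathcal G$ be the event that (9) holds and $\|M\|\le3$. Its probability is at least $0.98$. On $\mathcal G$, the map $(u,v)\mapsto(u,v-Mu)$ and its inverse have norm at most $4$. So the Hessian has spectrum in $[9/(16C_1p^2),\,16K]$, and $f\in\mathcal Q$. Moreover,
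$$K^2\|v-Mu\|^2\le\|\nabla f\|^2,\qquad \|Au-b\|^2=\|\nabla_uf+M^T\nabla_vf\|^2\le10\|\nabla f\|^2. \tag{13}$$

*Step 1: large directions are expensive.* Write $X_t=(u_t,v_t)$ and $S_t=\sum_{j\le t}u_ju_j^T$. By (8), applied to each row of $M$, Lemma 3 holds for
$$\Phi=\tfrac p2\Big[\log\det(I+K^2S_N)-K^2\sum_t\|v_t-Mu_t\|^2\Big].$$
With (13) and $d\le3p$, it gives
$$\mathbb E\big[\log\det(I+K^2S_N)\mid\mathcal G\big]\le4R+1. \tag{14}$$

Let $\vartheta=10^{-4}/(dp(p+1))$. We build an increasing subspace $\mathcal V$, starting from $\{0\}$. After $u_t$ is chosen, and as long as the compression of $S_t$ to $\mathcal V^\perp$ has an eigenvalue at least $\vartheta$, we add a corresponding unit eigenvector to $\mathcal V$. Let $\Pi_t$ be the orthogonal projection on $\mathcal V$ after these additions. The subspace takes at most $p+1$ values, so
$$\sum_t\|(I-\Pi_t)u_t\|^2\le(p+1)p\vartheta. \tag{15}$$

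Suppose $e_1,\dots,e_k$ are the added vectors, added at times $t_1\le\dots\le t_k$. Put $w_j=S_{t_j}e_j/(e_j^TS_{t_j}e_j)^{1/2}$. Then
$$w_jw_j^T\preceq S_N,\qquad w_j\in\operatorname{span}\{e_1,\dots,e_j\},\qquad w_j^Te_j\ge\sqrt\vartheta.$$
Thus $S_N\succeq p^{-1}\sum_jw_jw_j^T$, and triangularity gives
$$\det(I+K^2S_N)\ge(K^2\vartheta/p)^k\ge(c\kappa^2/p^8)^k\ge\kappa^{k/3}.$$
The last step uses $\kappa\ge d^5$ and large $d$. By (14), $\mathbb E[k\mid\mathcal G]\le3(4R+1)/\log\kappa$.

*Step 2: many directions are needed.* Suppose $R\le c_0p\log\kappa$, with $c_0$ a small constant. Let $t$ be an independent uniform index. By Step 1, (13) and Markov's inequality, the event
$$\mathcal E=\{k\le p/4,\ \ \|Au_t-b\|^2\le100\kappa/N\}$$
has probability at least $0.98$ given $\mathcal G$.

Now alter every answer by replacing $Au_t$ with $A\Pi_tu_t$. For each instance in $\mathcal G$, (15) bounds the relative entropy between the two transcripts by $\frac d2\cdot81(p+1)p\vartheta<0.005$. By Pinsker's inequality, $\mathcal G\cap\mathcal E$ has probability at least $0.9$ in the altered run.

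The altered run can be simulated from $M$ and the products $Ae_1,\dots,Ae_k$. Stop it if it needs more than $p/4$ products. Lemma 4(i) bounds the same probability by $100e^5\kappa^2N^{-3/4}$. This is small because $N\ge\kappa^{10}\ge d^{50}$, a contradiction. $\square$

**Proof of (d).** Set
$$p=\Big\lfloor\min\Big\{d,\ \tfrac1{10}\sqrt{\kappa/C_1}\,\log N\Big\}\Big\rfloor,\qquad \nu=\big\lfloor p\sqrt{C_1/\kappa}\big\rfloor\le\tfrac1{10}\log N.$$
By (a), we may assume that $\kappa\ge C_1$ and that $p$ and $N$ are large. Take $f(u)=\frac12u^TAu-b^Tu$ on $\mathbb R^p$, with $A$ as in Lemma 4. Any remaining coordinates have curvature $9$, minimizer $0$ and exact gradients. On the event (9), $f\in\mathcal Q$.

At a point with $s=\|Au-b\|^2$, the oracle returns $(Au-b)/\pi$ with probability $\pi=s/(1+s)$, and returns $0$ otherwise. It is unbiased and has variance at most $1$. Call the first outcome a success. Stop the run at the $k$-th success, where $k=\lfloor c_0p\rfloor$ and $c_0\le1/4$ is a small constant. Let $P$ be the joint law of $A$ and this run.

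Failures reveal a little about $A$, so we compare $P$ with a second law $Q$. Under $Q$, the success probability is $\hat\pi=\hat s/(1+\hat s)$, where $\hat s$ is the conditional mean of $s$ given the products revealed by earlier successes. A success returns the same vector as under $P$. Under $Q$, the run is an algorithm with at most $k$ exact products.

The relative entropy of the two Bernoulli laws is
$$\hat\pi\log\frac{\hat s}s+\log\frac{1+s}{1+\hat s}.$$
By Jensen's inequality and Lemma 4(ii), its conditional mean under $Q$ is at most $C\hat\pi/p$. Since $\mathbb E_Q\sum_t\hat\pi_t\le k$, we get $\mathrm{KL}(Q\|P)\le Cc_0$. Choose $c_0$ so that the total variation distance is at most $0.1$.

Suppose $R\le k/100$, and let $t$ be an independent uniform index. Under $P$, given (9), the expected number of successes is at most $R$. Hence, with probability at least $0.97$, (9) holds, the run is not stopped, and $\|Au_t-b\|^2\le p/N$. Under $Q$ this event has probability at least $0.87$. Lemma 4(i) bounds that probability by
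$$pN^{-3/4}\kappa e^{\nu+5}\le e^5N^{-1/2}\log N,$$
a contradiction for large $N$. $\square$

### 4.3. The Minimax Theorem

**Theorem 5.** *Let $N\ge\max\{2,\kappa^{10}\}$ and*
$$U=\sigma^2\big(\log N+\min\{\sqrt\kappa\log N,\ d\log2\kappa\}\big).$$
*Then $cU/\log(2d)\le R^*\le CU$. If $d\ge\sqrt\kappa\log N$ or $\kappa\ge d^5$, then $R^*\ge cU$. For fixed $d$ and $\kappa$, $R^*/(\sigma^2\log N)\to1$ as $N\to\infty$.*

**Proof.** The upper bound follows from Theorem 1 with $\eta=1/10$ and $r=\infty$, and from Theorem 3. For the lower bounds, use parts (a) and (c) of Theorem 4 when $\kappa\ge d^5$. Otherwise use parts (a) and (d), noting that $\log2\kappa\le5\log2d$. The limit follows from part (a) and Theorem 1 with $\eta=(\log N)^{-1/3}$. $\square$

The instances in part (a), after rescaling, satisfy Assumption 3 whenever $2\mu\le L$ and $\Delta\ge\sigma^2/(2L)$. So the constant $1$ in Theorem 2 cannot be lowered either.

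**Remark 1.** The term $d\log\kappa$ is caused by the independence of the samples. Suppose the additive noise in part (c) could be replayed. Then $d+1$ calls close to $0$ would give the Hessian exactly, at cost $O(d\sigma^2N^{-1/4})=O(\sigma^2)$. Once the Hessian is known, one can sample at the root of the model whose intercept averages all past observations. This costs at most $\sigma^2(2+\log N)$.

## 5. Conclusions

We determined the minimax cumulative squared gradient norm for strongly convex quadratics with independent samples, initial gradient at most $\sigma$, and $N\ge\max\{2,\kappa^{10}\}$. The result is exact up to constants when $d\ge\sqrt\kappa\log N$ or $\kappa\ge d^5$. In the remaining range, a factor $O(\log2d)$ is left open.

Any guarantee that is independent of the dimension carries the factor $\sqrt\kappa$ in its $\log N$ term. A secant method removes this factor at an additive cost. It also has the optimal leading constant on the nonconvex class of Assumption 3, where the guarantee concerns stationarity and does not exclude saddle points.

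The results are theoretical, and no numerical experiments are reported. Two questions seem natural: (i) whether the minimax order is $\sigma^2[\log N+d\log(1+\sqrt\kappa\log N/d)]$ throughout the range of Theorem 5; (ii) how much of the gain survives when only a few secant pairs are stored, as in [6].
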